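\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\SEve}{\mathcal{S}_{\rm Eve}}
\newcommand{\SSteve}{\mathcal{S}_{\rm Steve}}
\newcommand{\ie}{\emph{i.e.}}

\begin{document}
\title{On Counting the Solutions of Known-Plaintext Attacks to
Compressed Sensing: An Elementary Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When compressed sensing with antipodal random matrices serves as a cipher,
one plaintext-ciphertext pair is compatible with many encoding matrices. For
$n$ samples of magnitude at most $L$, Cambareri, Mangia, Pareschi, Rovatti and
Setti evaluated the expected number of candidates per row as
$(2^n/L)\sqrt{3/(\pi n)}$. In this paper we give a one-page proof of their
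theorem. The count is written exactly in terms of a unimodal random walk, and
is then enclosed between two quantities that have the same limit by the
ordinary central limit theorem. No saddle point, Fourier integral or local
limit theorem is involved.

The result holds uniformly over all $L\ge1$ once $L$ is replaced in the formula
by $\sqrt{(L+1)(L+1/2)}$. Hence the published expression is valid whenever
$L\to\infty$, at any rate, and needs this correction when $L$ is fixed. The
same method yields the count for class-upgrade attacks.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the counting problem behind the resistance
of Compressed Sensing (CS) to Known-Plaintext Attacks (KPAs). An attacker who
holds a signal and its measurements has one linear equation for each row of the
secret encoding matrix. If the entries are $\pm1$, this equation is a subset-sum
problem, and the true row is hidden among its other solutions. The main theorem
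of Cambareri \emph{et al.} \cite[Theorem 1]{source} gives their expected number.

The difficulty is that the question is \emph{local}: it asks how often a sum of
$n$ random terms is exactly zero, whereas the central limit theorem only
describes intervals as wide as a fixed fraction of the standard deviation. We
close this gap with two inequalities. The law of the sum decreases away from
the origin, so its average over a wide interval bounds its height near the
origin from below. The same monotonicity bounds that height from above in terms
of the mean positive part of the sum. The two bounds meet because, for a
standard Gaussian variable, the density at zero and the mean positive part are
both $1/\sqrt{2\pi}$.

Section \ref{sec:model} fixes the model and states the central limit theorem in
the form we use. Section \ref{sec:kpa} presents the main theorem, followed by
its analogue for a partially informed attacker, and Section \ref{sec:num}
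compares the formulas with exact values. Appendix \ref{app:eve} contains the
whole proof of the main theorem; Appendix \ref{app:steve} serves only the
analogue.

\subsection{Relation to Prior Work}
The derivation in \cite{source} starts from the saddle-point formula of
Sasamoto, Toyoizumi and Nishimori \cite{stn} for the number of subsets with a
prescribed sum. It then averages over that sum, replacing the resulting profile
by a Gaussian without an error estimate. Merhav \cite{merhav} had questioned the
saddle point for rapidly growing $L$. In the context of data compression, he
wrote both expectations studied here as exact Fourier integrals and found their
exponential order. Rigorous sharp asymptotics for the closely related moments
of random number partitioning are due to Borgs, Chayes and Pittel \cite{bcp};
see also \cite{cjrs,pittel}. These proofs expand a characteristic function near
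its maxima and separately bound the rest of the inversion integral.

For fixed $L$, the random-walk formulation reduces Theorem \ref{thm:eve} to
Gnedenko's local limit theorem (see the survey \cite{sw}), which then carries
all the work. That theorem is proved by Fourier inversion or, as by Davis and
McDonald \cite{dm}, by extracting a binomial component from the sum and using
local estimates for it. To cover all $L$, one would also need uniformity in the
step distribution and an error term small enough to survive the subtraction of
the true solution. Our proof has none of these stages and treats all $L$ at
once.

Its ingredients are classical. The preservation of symmetric unimodality under
convolution goes back to Wintner \cite{wintner}. Bender \cite{bender} used
unimodality to pass from central to local limits away from the mode, and
log-concavity to include the mode; our steps are not log-concave for $L\ge2$.
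Identity \eqref{eq:stein} below is an instance of the zero-bias identity of
Goldstein and Reinert \cite{gr}. We prove what we need of these facts directly.
Our contribution is to combine them into the two-sided bound
\eqref{eq:sandwich}, which we have not met in the literature.

\section{Encryption by Compressed Sensing}
\label{sec:model}
\subsection{Signal Models and Assumptions}
We adopt the setting of \cite{source}. A plaintext $x\in\mathbb{Z}^n$ with
$|x_l|\le L$, $l=0,\dots,n-1$, is encoded as $y=A^{(1)}x$. The matrix $A^{(1)}$
has independent, equiprobable entries $\pm1$ and is used only once. An
eavesdropper, Eve, knows $(x,y)$ and seeks the row $A^{(1)}_j$. A second-class
receiver, Steve, also knows a row $A^{(0)}_j$ and the number $c$ of signs in
which it differs from $A^{(1)}_j$.

We write $z^+=\max(z,0)$, and $f\simeq g$ when $f/g\to1$. A limit holds
\emph{uniformly in $L$} if and only if it holds along every sequence of values
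of $L$.

\subsection{A Brief Review of the Central Limit Theorem}
For each $k$, let $W_k$ be $k^{-1/2}$ times a sum of $k$ independent and
identically distributed (i.i.d.) variables of mean $0$ and variance $1$. Their
law may depend on $k$, provided that they are bounded by an absolute constant.
Then $W_k$ converges in distribution to a standard Gaussian variable $G$
\cite[Theorem 27.3]{bill}. Consequently, for every $\epsilon>0$,
\begin{equation}
\label{eq:clt}
\Pro[0<W_k\le\epsilon]\to\Pro[0<G\le\epsilon],\qquad
\Exp[W_k^+]\to\Exp[G^+]=\frac{1}{\sqrt{2\pi}}.
\end{equation}
The second limit follows because truncating $W_k^+$ at a level $T$ changes its
mean by at most $\Exp[W_k^2]/T=1/T$. This is the only result quoted in the
proof of Theorem \ref{thm:eve}.

\section{Known-Plaintext Attacks}
\label{sec:kpa}
\subsection{Eavesdropper's Attack}
\begin{defn}[Candidate Solutions]
Given weights $u_0,\dots,u_{n-1}$ and a \emph{true solution}
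$\bar b\in\{0,1\}^n$, a \emph{candidate solution} is a vector $b\in\{0,1\}^n$,
$b\ne\bar b$, such that
\begin{equation}
\label{eq:ssp}
\sum_{l=0}^{n-1}(b_l-\bar b_l)u_l=0.
\end{equation}
\end{defn}
As observed in \cite{source}, this is Eve's problem when no $x_l$ vanishes.
Indeed, set $u_l=|x_l|$ and describe a guessed row $\hat A_j$ by
$2b_l-1=\mathrm{sign}(x_l)\hat A_{j,l}$. Then
$\hat A_jx=2\sum_lb_lu_l-\sum_lu_l$, so the wrong rows that reproduce $y_j$
correspond exactly to the candidate solutions.

\begin{theorem}[Expected number of candidates for Eve]
\label{thm:eve}
Let the $u_l$ be i.i.d.\ uniform on $\{1,\dots,L\}$, and let $\bar b$ be uniform
on $\{0,1\}^n$ and independent of them. As $n\to\infty$, uniformly in $L\ge1$,
the expected number of candidate solutions is
\begin{equation}
\label{eq:eve}
\SEve(n,L)\simeq\frac{2^n}{\tilde L}\sqrt{\frac{3}{\pi n}},
\qquad \tilde L=\sqrt{(L+1)\left(L+\tfrac12\right)}.
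\end{equation}
In particular, if $L\to\infty$ with $n$ at any rate, then
\begin{equation}
\label{eq:published}
\SEve(n,L)\simeq\frac{2^n}{L}\sqrt{\frac{3}{\pi n}}.
\end{equation}
\end{theorem}

Appendix \ref{app:eve} proves this Theorem. Formula \eqref{eq:published} is the
one in \cite{source}, where no condition on $L$ is stated. By \eqref{eq:eve}, it
is an asymptotic equality \emph{if and only if} $L\to\infty$, so Theorem
\ref{thm:eve} covers every case in which it is true. For fixed $L$ it is too
large by the factor $\tilde L/L<1+3/(4L)$, which comes from using $L^2/3$ in
place of $\Exp[u_l^2]=\tilde L^2/3$. If the true solution is counted as well,
the expectation increases by exactly $1$, which is negligible when
$L=o(2^n/\sqrt n)$.

\subsection{Class-Upgrade Attack}
Steve obtains a guess by flipping $c$ signs of $A^{(0)}_j$. If $b$ marks the
flipped positions and $u_l=L-A^{(0)}_{j,l}x_l$, the guess produces the
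measurement $A^{(0)}_jx+2\sum_lb_lu_l-2Lc$. He therefore faces \eqref{eq:ssp}
restricted to vectors with $c$ ones. We model the weights as in
\cite[Theorem 3]{source}.

\begin{theorem}[Expected number of candidates for Steve]
\label{thm:steve}
Let the $u_l$ be i.i.d.\ uniform on $\{1,\dots,2L\}$, and fix any $\bar b$ with
$c=nr$ ones. As $nr(1-r)\to\infty$, uniformly in $L\ge1$, the expected number of
candidate solutions with $c$ ones is
\begin{equation}
\label{eq:steve}
\SSteve(n,L,r)\simeq\sqrt{\frac32}\;
\frac{r^{-1-nr}(1-r)^{-1-n(1-r)}}{2\pi n\sqrt{L^2-1/4}}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:steve}. The expression in \cite{source} has
$L$ in place of $\sqrt{L^2-1/4}$, and is again recovered as $L\to\infty$.

\section{Numerical Examples}
\label{sec:num}
\subsection{Unit Weights}
For $L=1$, equation \eqref{eq:ssp} says that $b$ and $\bar b$ have equally many
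ones. Hence $\SEve(n,1)=2^{-n}\binom{2n}{n}-1\simeq2^n/\sqrt{\pi n}$, in
agreement with $\tilde L=\sqrt3$. At $n=10$ the exact value is about $179.4$,
while \eqref{eq:eve} gives $182.7$ and \eqref{eq:published} gives $316.4$. This
confirms independently that the correction for fixed $L$ is needed.

\subsection{Image Blocks}
For the image example of \cite{source}, with $n=4096$ and $L=128$, the
correction moves the estimate from $1.25\cdot10^{1229}$ to
$1.24\cdot10^{1229}$. At $L=10^4$, the value used in the enumerations of that
paper, it is below one part in $10^4$. It thus has no practical effect on those
examples.

\section{Conclusion}
The expected number of rows compatible with a plaintext-ciphertext pair follows
from the monotonicity of a random walk's law and the ordinary central limit
theorem. Since the inequalities that link the two hold for every $L$, a single
argument covers subset-sum instances of high and low density and identifies the
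exact constant for each word length.

\appendices
\section{Proof for the Eavesdropper's KPA}
\label{app:eve}
\begin{proof}[Proof of Theorem \ref{thm:eve}]
Draw $b$ uniformly and independently of $u$ and $\bar b$. The variables
$X_l=(b_l-\bar b_l)u_l$ are i.i.d., equal to $0$ with probability $1/2$ and to
each of $\pm1,\dots,\pm L$ with probability $1/(4L)$. Their variance is
\[
\sigma^2=\frac1{2L}\sum_{v=1}^Lv^2=\frac{\tilde L^2}{6},
\]
so $|X_l|\le L\le\sqrt6\,\sigma$. Define
\[
Z_k=\sum_{l=0}^{k-1}X_l,\qquad p_k(i)=\Pro[Z_k=i]=p_k(-i),\qquad
a_k(M)=\frac1M\sum_{i=1}^Mp_k(i).
\]

\emph{1) Exact count.} We have $\SEve(n,L)=2^n\,\Pro[Z_n=0,\ b\ne\bar b]$. Split
this event according to the last index $k$ with $X_k\ne0$. The event
$X_k=-Z_k\ne0$ has probability $a_k(L)/2$, and the later steps all vanish with
probability $2^{-(n-1-k)}$. Since $a_0(L)=0$,
\begin{equation}
\label{eq:count}
\SEve(n,L)=\sum_{k=1}^{n-1}2^k a_k(L).
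\end{equation}

\emph{2) Monotonicity.} The probability $p_k(i)$ is non-increasing in $|i|$.
This is clear for $k=0$. If it holds for $k$, then for $i\ge0$ conditioning on
the last step and cancelling common terms gives
\[
p_{k+1}(i)-p_{k+1}(i+1)
=\frac{2L-1}{4L}\bigl[p_k(i)-p_k(i+1)\bigr]
+\frac1{4L}\bigl[p_k(i-L)-p_k(i+L+1)\bigr]\ge0 .
\]
It follows that the average $a_k(M)$ is non-increasing in $M$.

\emph{3) Two-sided bound.} Put $W_k=Z_k/(\sigma\sqrt k)$ and
$g_k=\sigma\sqrt k\,a_k(L)$. We claim that, for $\epsilon>0$,
\begin{equation}
\label{eq:sandwich}
\frac{\Pro[0<W_k\le\epsilon]}{\epsilon}\;\le\;g_k\;\le\;\Exp[W_{k+1}^+],
\end{equation}
the left inequality holding for $k\ge6/\epsilon^2$ and the right one for all
$k\ge1$.

For the left inequality, $M=\lfloor\epsilon\sigma\sqrt k\rfloor$ is at least
$L$, so $\Pro[0<W_k\le\epsilon]=Ma_k(M)\le Ma_k(L)\le\epsilon g_k$.

For the right one, the $k+1$ terms of
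$Z_{k+1}^+=\sum_{l=0}^kX_l\mathbf{1}\{Z_{k+1}>0\}$ have equal means. Pairing the
values $X_k=v$ and $X_k=-v$, we obtain
\begin{equation}
\label{eq:stein}
\Exp[Z_{k+1}^+]=(k+1)\,\Exp\bigl[X_k\mathbf{1}\{Z_k>-X_k\}\bigr]
=\frac{k+1}{4L}\sum_{v=1}^Lv\,\Pro[-v<Z_k\le v].
\end{equation}
By symmetry and Step 2,
$\Pro[-v<Z_k\le v]=2v\,a_k(v)+p_k(0)-p_k(v)\ge2v\,a_k(L)$. Thus
$\Exp[Z_{k+1}^+]\ge(k+1)\sigma^2a_k(L)$, and division by $\sigma\sqrt{k+1}$
proves the claim.

\emph{4) Limit.} The steps $X_l/\sigma$ are bounded by $\sqrt6$ for every $L$,
so \eqref{eq:clt} holds uniformly in $L$. Letting $k\to\infty$ and then
$\epsilon\to0$ in \eqref{eq:sandwich} shows that $g_k\to1/\sqrt{2\pi}$ uniformly
in $L$. Also $g_k\le\Exp[W_{k+1}^+]\le1$, as $W_{k+1}$ has second moment $1$.
Setting $k=n-d$ in \eqref{eq:count} now yields
\[
\frac{\sigma\sqrt n}{2^n}\,\SEve(n,L)
=\sum_{d=1}^{n-1}2^{-d}\sqrt{\frac{n}{n-d}}\;g_{n-d}
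\;\longrightarrow\;\sum_{d=1}^{\infty}\frac{2^{-d}}{\sqrt{2\pi}}
=\frac1{\sqrt{2\pi}}
\]
uniformly in $L$, since the $d$-th term is at most $2^{-d}\sqrt{1+d}$, which is
summable. With $\sigma=\tilde L/\sqrt6$, this is \eqref{eq:eve}.
\end{proof}

\section{Proof for the Class-Upgrade KPA}
\label{app:steve}
\begin{proof}[Proof of Theorem \ref{thm:steve}]
The centred weights $u_l-L-\frac12$ are uniform on the $2L$ half-integers in
$(-L,L)$. They are symmetric, have variance $s^2=(L^2-\frac14)/3$, and are
bounded by $\sqrt3\,s$. Let $V_h$ be the sum of $h$ of them, and let
$q_k=\Pro[V_{2k}=0]$. A vector $b\ne\bar b$ with $c$ ones arises by flipping
$k\ge1$ ones and $k$ zeros of $\bar b$. By symmetry it satisfies \eqref{eq:ssp}
with probability $q_k$. Hence, as in \cite[(7)]{merhav},
\begin{equation}
\label{eq:hyper}
\SSteve(n,L,r)=\sum_{k\ge1}\binom ck\binom{n-c}kq_k
=\binom nc\,\Exp\bigl[q_K\mathbf{1}\{K\ge1\}\bigr],
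\end{equation}
where $K$ is hypergeometric, with mean $\mu=nr(1-r)$ and variance
$\mu^2/(n-1)\le\mu$.

On the lattice $\mathbb{Z}+h/2$, the probability $\Pro[V_h=i]$ is non-increasing
in $|i|$. This follows by induction, because for $i\ge0$
\[
\Pro[V_{h+1}=i]-\Pro[V_{h+1}=i+1]
=\frac{\Pro[V_h=i+\frac12-L]-\Pro[V_h=i+\frac12+L]}{2L}\ge0 .
\]
Therefore $q_k=\Pro[|V_{2k-1}|<L]/(2L)$ is the average of the $2L$ largest point
probabilities of $V_{2k-1}$. For $v\in\{\frac12,\dots,L-\frac12\}$, the interval
$(-v,v]$ carries the $2v$ largest ones, so it has probability at least $2vq_k$.
Summing over these $v$ as in \eqref{eq:stein},
\[
\Exp[V_{2k}^+]=\frac{2k}{2L}\sum_vv\,\Pro[-v<V_{2k-1}\le v]\ge2ks^2q_k .
\]
Moreover, $q_k$ is the largest point probability of $V_{2k}$. With
$W=V_{2k}/(s\sqrt{2k})$ we thus have
\[
\frac{\Pro[0<W\le\epsilon]}{\epsilon}\le s\sqrt{2k}\,q_k\le\Exp[W^+]\le1,
\]
and \eqref{eq:clt} gives $s\sqrt{2k}\,q_k\to1/\sqrt{2\pi}$ uniformly in $L$.

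Finally, let $R=s\sqrt{2\mu}\,q_K\mathbf{1}\{K\ge1\}$. By Chebyshev's inequality
$K/\mu\to1$ in probability, so $R\to1/\sqrt{2\pi}$ in probability. On
$\{K\ge\mu/2\}$ we have $R\le\sqrt2$. The complementary event has probability at
most $4/\mu$, and on it $R\le\sqrt\mu$. Hence $\Exp[R]\to1/\sqrt{2\pi}$, and
\eqref{eq:hyper} becomes
$\SSteve(n,L,r)\simeq\binom nc/(2s\sqrt{\pi\mu})$. Stirling's formula
$\binom nc\simeq r^{-nr}(1-r)^{-n(1-r)}/\sqrt{2\pi\mu}$ turns this into
\eqref{eq:steve}.
\end{proof}

\end{document}
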